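# Injective One-Way Functions Force the Curse of Dimensionality on Neural Networks for the Linear Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study how large a neural network must be to solve the free wave equation on $(0,1)^d$. The initial position is itself a small $ReLU^3$ network, all other data vanish, and the solution has $C^3$ norm at most one. The size of a network is the product of its depth, its width, and the logarithm of its largest weight or neuron value.

Assuming that injective one-way functions exist, we construct such data of size polynomial in $d$ for which every network of polynomial size has relative $L^2$ error at least $1-o(1)$. If the one-way function is exponentially hard, then for large $d$ and $\varepsilon\le d^{-C}$, some data of size at most $1/\varepsilon$ require size $\varepsilon^{-cd}$ for accuracy $\varepsilon$. Under this assumption, the exponent in the width bound $\varepsilon^{-2(d+1)}$ for stabilized physics informed neural networks cannot be made $o(d)$, as long as the weights are at most exponential in the width. We prove the bound $\varepsilon^{-cd}$ unconditionally for networks that call the initial datum as a black box. We also show that the first result cannot be made unconditional without proving circuit lower bounds for $\#\mathsf P$.

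## 1 Introduction

One of the main reasons for solving partial differential equations with neural networks is the hope of avoiding the curse of dimensionality. For wave equations, Jiao, Liu, Yang and Yuan [1] proposed a stabilized version (SPINNs) of physics informed neural networks [2]; see also [3] for a related error analysis. For a solution $u^*\in C^3$ on $(0,1)^d\times[0,T]$, their convergence theorem reaches an $H^1$ error $\varepsilon$ with $ReLU^3$ networks of depth $[\log_2d]+2$ and width of order $\varepsilon^{-2(d+1)}$. They leave the extension to high dimensional problems open.

For arbitrary $C^3$ solutions, an exponent proportional to $d$ is to be expected, because the data alone are that hard to approximate (cf. [4]). The real question is what happens when the data are small networks. For heat, Kolmogorov and Poisson equations, a probabilistic representation then gives networks of size polynomial in $d$ and $1/\varepsilon$ [5, 6, 7]. For waves, such a representation has been used in low dimensions [8], and Barron data have been treated in every dimension [9].

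The existing negative results do not decide this question. The bounds in [10] concern shallow networks. The bounds in [11] concern the running time of algorithms whose input is a network, and not the existence of a small approximant. The $\#\mathsf P_1$-hardness of the wave equation in [12] concerns exponentially small errors in a fixed dimension.

In this work, we give a negative answer, conditional on injective one-way functions, for the wave equation with constant coefficients. We divide the cube into exponentially many cells. The cell with label $a$ emits a wave packet that carries an encoding of $a$ and is aimed at a cell determined by $h(a)$, where $h$ is easy to evaluate. Describing the initial state only requires evaluating $h$, whereas describing the later state requires inverting it. Two points need care. The packets must never focus, since otherwise the solution would not be bounded in $C^3$. Moreover, the solution must be hard to describe at most times, and not only at one.

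Several ingredients are borrowed. Computation by light rays, using mirrors and lenses, was studied in [13]. A discrete analogue of our mechanism is that the dual of a Maiorana–McFarland bent function involves an inverse permutation (see [14]). We use geometric optics [15], hashing with limited independence [16], and the Goldreich–Levin algorithm [17]. The passage between networks and Boolean circuits is standard; see for example [18].

**Main contributions**

Below, the solution always satisfies $\|u^*\|_{C^3}\le1$, and size is defined in (2). The approximating networks may have any depth, and their weights may depend on the solution in any way.

- If injective one-way functions exist, there are initial networks of size $d^{C}$ with $\|u^*\|_{L^2}\ge d^{-C}$ such that every network $w$ of polynomial size satisfies
$$\|w-u^*\|_{L^2(\Omega_T)}\ge(1-o(1))\,\|u^*\|_{L^2(\Omega_T)}\qquad(d\to\infty).$$
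Thus no such network is asymptotically better than the zero function (Theorem 2).

- If exponentially hard injective one-way functions exist, then for large $d$ and $\varepsilon\le d^{-C}$, some initial network of size at most $1/\varepsilon$ forces size $\varepsilon^{-cd}$ (Theorem 3). For SPINNs with weights at most exponential in the width, the exponent $2(d+1)$ can then be improved by at most a constant factor (Corollary 1).

- In the same range of $d$ and $\varepsilon$, the bound $\varepsilon^{-cd}$ holds without any hardness assumption for networks that evaluate a black-box initial datum at unit cost (Theorem 4).

- The conclusion of Theorem 2 implies that $\#\mathsf P$ does not have polynomial size circuits, which is an open problem (Theorem 5).

Section 2 describes the setting and the initial data. Section 3 proves the lower bounds, and Section 4 concludes. The longer proofs are in the Appendix.

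## 2 The problem and the hard initial data

In this section, we first fix the notation and the assumptions, and then construct an initial datum from an arbitrary injective function.

### 2.1 Preliminary

Let $\Omega=(0,1)^d$ and $\Omega_T=\Omega\times[0,T]$. We denote by $u^*$ the solution of
$$
\begin{cases}
u_{tt}-\Delta u=0,&(x,t)\in\Omega_T,\\
u(x,0)=\varphi(x),\quad u_t(x,0)=0,&x\in\Omega,\\
u(x,t)=0,&x\in\partial\Omega,\ t\in[0,T].
\end{cases}\tag{1}
$$
As in [1], $\|\cdot\|_{C^s}$ is the largest supremum norm of a partial derivative of order at most $s$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. For a function $f$, the extension that is odd and 2-periodic in each space variable is denoted by $\tilde f$. Constants $C,c>0$ are absolute unless stated otherwise.

A network is a function implemented by
$$f_0=x,\qquad f_l=\rho(A_lf_{l-1}+b_l)\quad(1\le l<\mathcal D),\qquad f_{\mathcal D}=A_{\mathcal D}f_{\mathcal D-1}+b_{\mathcal D},$$
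where $\rho(s)=\max\{s,0\}^3$. Its width $\mathcal W$ is the largest dimension of $f_0,\dots,f_{\mathcal D}$. Let $\mathcal M\ge2$ bound the absolute values of all weights and biases, and of all entries of $f_0,\dots,f_{\mathcal D}$ on the domain. The **size** of the network is
$$S=\mathcal D\,\mathcal W\log_2\mathcal M.\tag{2}$$
If the weights, biases and inputs are bounded by $\mathcal M_0\ge2$, induction over the layers shows that one can take
$$\log_2\mathcal M\le3^{\mathcal D}\log_2\big((\mathcal W+1)\mathcal M_0\big).\tag{3}$$
Freezing $t$ in a network of size $S$ on $\Omega_T$ gives a network of size at most $3S$ on $\Omega$.

A circuit always means a Boolean circuit. Its size counts inputs, outputs and gates.

**Lemma 1.** *A network of size $S$ can be evaluated with error $2^{-P}$, from its input given to $CS+P$ bits, by a circuit of size $(S+P)^C$.*

*Proof.* If the weights and $f_{l-1}$ are known with error $e\le1$, then $f_l$ is known with error $(2\mathcal W\mathcal M)^Ce$. The total amplification is at most $2^{CS}$. So it suffices to perform $O(\mathcal D\mathcal W^2)$ fixed point operations on numbers of $O(S+P)$ bits. ∎

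An injective map $h$ on $\{0,1\}^n$ is **$(S,\epsilon)$-hard** if every circuit of size at most $S$ recovers $s$ from $h(s)$ for at most a fraction $\epsilon$ of all $s$.

**Assumption 1** (injective one-way functions). There are injective maps $h_n$ on $\{0,1\}^n$, computed by circuits of polynomial size, such that for every $k$ the map $h_n$ is $(n^k,n^{-k})$-hard for all large $n$.

**Assumption 2** (exponential hardness). There are such maps and a constant $\beta>0$ such that $h_n$ is $(2^{\beta n},2^{-\beta n})$-hard for all large $n$.

Exponentiation on suitable elliptic curves is a standard candidate for both assumptions.

We need two published results. For bit strings, $\langle a,r\rangle$ is the inner product modulo 2. For $F:\{0,1\}^N\to\mathbb R$, put $\hat F(a)=2^{-N}\sum_r(-1)^{\langle a,r\rangle}F(r)$.

**Lemma 2** ([17]; see [19, Section 3.5]). *There is a randomized algorithm which, given $\lambda\in(0,1]$ and query access to $G:\{0,1\}^N\to\{-1,1\}$, runs in time polynomial in $N/\lambda$. With probability at least $1/2$, it outputs a list containing every $a$ with $|\hat G(a)|\ge\lambda$.*

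**Lemma 3** ([20]). *For every large $n$, there is a permutation $h$ of $\{0,1\}^n$ that is $(2^{n/5},2^{-n/5})$-hard even against circuits with gates evaluating $h$.*

### 2.2 Initial data from an injective function

**Parameters.** The construction depends on integers $m,R\ge1$, powers of two $q,Q$, and times $t_1,\dots,t_R$ forming a set symmetric about $0$. Put $n=m\log_2q$ and $p=Rm$. We require
$$2\le q\le Q,\qquad 2p+1\le d\le Q,\qquad Q^{-1}\le|t_j|\le T\le Q,\tag{4}$$
and that $Q$ exceed a sufficiently large absolute constant. Let $h:\{0,1\}^n\to\{0,1\}^{n'}$ be injective and computed by a circuit of size at most $Q$. The cell side, the frequency and the amplitude are
$$\ell=Q^{-6},\qquad\mu=\pi Q^{44},\qquad A=Q^{-138}.$$
We write $x=(x_1,y,z)$ with $y\in\mathbb R^p$ and $z\in\mathbb R^{d-1-p}$. The packets will move in $y$ and display their labels in $z$.

**Velocities.** Let $[q]=\{0,\dots,q-1\}$, and identify $[q]^m$ with $\{0,1\}^n$. Vectors of length $p$ are split into $R$ blocks of length $m$, marked by superscripts. For a label $a\in[q]^p$, define
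$$\tau_a=H\big(h(a^1),\dots,h(a^R)\big)\in[q]^p,\qquad\sigma_a=(\tau_a-a)\bmod q\in[q]^p,$$
where the map $H$ will be chosen in Lemma 4. Put
$$v(\sigma)=\ell\Big(\frac{\sigma^1}{t_1},\dots,\frac{\sigma^R}{t_R}\Big),\quad v_a=v(\sigma_a),\quad\omega_a=\frac{\mu}{\sqrt{1-|v_a|^2}},\quad k_a=\omega_av_a.$$
Then $\omega_a^2=\mu^2+|k_a|^2$ and $\mu\le\omega_a\le2\mu$. Moreover,
$$|v_a|_1\le Q^{-3},\qquad|tv_a|_\infty\le Q^3\ell\quad(|t|\le T).\tag{5}$$
At time $t_j$, the $j$-th block of packet $a$ has moved by exactly $\sigma_a^j$ cells. It therefore lies in a cell with label $\tau_a^j$.

**Envelopes.** Let $\vartheta$ be the distribution function of a sum of $Q^2$ independent variables uniform on $[-Q^{-4},Q^{-4}]$. It is a spline of degree $Q^2$ that rises from 0 to 1 on $[-Q^{-2},Q^{-2}]$. Define
$$\chi(s)=\vartheta(s-2Q^{-2})-\vartheta(s-1+2Q^{-2}).$$
Then $0\le\chi\le1$, the support of $\chi$ is $[Q^{-2},1-Q^{-2}]$, and $\chi=1$ on $[3Q^{-2},1-3Q^{-2}]$. Placing each derivative on a different convolution factor gives
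$$|\vartheta^{(i)}|,\ |\chi^{(i)}|\le Q^{4i}\qquad(0\le i<Q^2).\tag{6}$$
For a vector $\eta$ of any length, put $X(\eta)=\prod_i\chi(\eta_i/\ell)$.

**Packets.** Let $\mathcal I$ be the set of pairs $(\alpha,\gamma)\in\mathbb Z^p\times\mathbb Z^{d-1-p}$ with
$$Q^4\le\alpha_i<Q^6-Q^4,\qquad0\le\gamma_i<Q^6.$$
For such a pair we always write $a=\alpha\bmod q$ and $r=(\gamma_1,\dots,\gamma_p)\bmod q$. The superposition of all packets is
$$V(x,t)=\sin(\mu x_1)\sum_{(\alpha,\gamma)\in\mathcal I}(-1)^{\langle a,r\rangle}X(y-\ell\alpha-tv_a)\,X(z-\ell\gamma)\cos(k_a\cdot y-\omega_at).\tag{7}$$
By (5), for $|t|\le T$ its support in $(y,z)$ stays in a compact subset of $(0,1)^{d-1}$.

**The datum.** Finally, we replace the trigonometric functions in $V(\cdot,0)$ by polynomials. Let $\operatorname{Sin}$ and $\operatorname{Cos}$ be the Taylor polynomials of order $N_0=Q^{50}$ of $\sin$ and $\cos$. Let $k_a'$ be an approximation with $|k'_a-k_a|_\infty\le2^{-N_0}$, computed from $\sigma_a$ by a fixed circuit of size $Q^C$. Put
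$$\mathcal S(x_1)=\big(1-\vartheta(x_1-\tfrac12)\big)\operatorname{Sin}(\mu x_1)+\vartheta(x_1-\tfrac12)\operatorname{Sin}\big(\mu(x_1-1)\big),$$
$$\Phi(x)=\mathcal S(x_1)\sum_{(\alpha,\gamma)\in\mathcal I}(-1)^{\langle a,r\rangle}X(y-\ell\alpha)\,X(z-\ell\gamma)\operatorname{Cos}(k_a'\cdot y).\tag{8}$$
The initial datum in (1) is $\varphi=A\Phi$.

## 3 Lower bound analysis

In this section, we show that $\varphi$ is a small network, that $u^*$ is regular, and that any useful approximation of $u^*$ inverts $h$.

### 3.1 Overlap of the packets

Exponentially many packets start within reach of a given point. The map $H$ ensures that only polynomially many are there at once.

**Lemma 4.** *There is a map $H$, computed by a circuit of size $Q^C$, such that for all $y\in[0,1]^p$ and $|t|\le T$,*
$$\#\{\alpha\in\mathbb Z^p:\ y-\ell\alpha-tv_a\in\operatorname{supp}X\}<Q^2.$$

*Proof.* Put $\kappa=Q^2$. Let $H$ be a uniformly random polynomial of degree less than $\kappa$ over $\mathbb F_{2^{Rn'}}$, with its output truncated to $Rn$ bits. It has a circuit of size $Q^C$. Since $h$ is injective, the vectors $\sigma_a$ are uniform on $[q]^p$ and $\kappa$-wise independent.

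Fix $(y,t)$, and let $N(y,t)$ be the number of $\alpha$ with $y-tv_a\in\ell\alpha+[0,\ell)^p$. For $\sigma\in[q]^p$, let $a(\sigma)$ be the residue modulo $q$ of $\lfloor(y-tv(\sigma))/\ell\rfloor$. Each counted $\alpha$ is determined by its velocity, so
$$N(y,t)=\#\{\sigma\in[q]^p:\ \sigma_{a(\sigma)}=\sigma\}.$$
Take $\kappa$ distinct values of $\sigma$. If two of the labels $a(\sigma)$ coincide, the corresponding events are incompatible. Otherwise, they all occur with probability $q^{-p\kappa}$. Hence
$$\mathbb P\big(N(y,t)\ge\kappa\big)\le\binom{q^p}{\kappa}q^{-p\kappa}\le\frac1{\kappa!}.$$

A grid of mesh $Q^{-9}$ in $[0,1]^p\times[-T,T]$ has at most $Q^{11Q}<\kappa!$ points. So some $H$ gives $N<\kappa$ on the whole grid. The support of $X$ has distance $Q^{-8}$ from the boundary of $[0,\ell)^p$. Therefore every $\alpha$ counted in the lemma is counted by $N$ at the nearest grid point. ∎

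We fix this $H$ from now on. In particular, $|V|\le Q^2$.

### 3.2 Size of the datum and regularity of the solution

Put $L=d+6$.

**Lemma 5.** *The function $\varphi$ is exactly a network of size at most $Q^{C_1}$, where $C_1\ge141$ is an absolute constant. The function $e=\Phi-V(\cdot,0)$ satisfies $\tilde e\in C^L(\mathbb R^d)$ and $\|\tilde e\|_{C^L}\le Q^{-10}$.*

*Proof.* This is proved in Appendix 5.1. ∎

**Lemma 6.** *Problem (1) has a unique classical solution $u^*$, and $\|u^*\|_{C^3(\overline{\Omega_T})}\le1$. The function $u=u^*/A$ satisfies*
$$\Big|u(x,t)-\tfrac12\big(V(x,t)+V(x,-t)\big)\Big|\le Q^{-6}.\tag{9}$$
*For every $t\in[0,T]$ and every interval $I\subset[0,T]$ with $|I|\ge Q^{-5}$,*
$$\|u(\cdot,t)\|\le1,\qquad\int_I\|u(\cdot,t)\|^2dt\ge\frac{|I|}{12}.\tag{10}$$

*Proof.* This is proved in Appendix 5.2. ∎

### 3.3 Lower bound of the error

**Lemma 7.** *Let $|t|\le T$ and $|t/t_j-1|\le\theta$ for some $j$. Suppose that a network $w$ on $\Omega$ of size at most $S$ satisfies*
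$$|(V(\cdot,t),w)|>\big(\sqrt{mq\theta}+Q^{-1}\big)\big(1+\|w\|^2\big).$$
*Then $h$ is not $((QS)^C,Q^{-5})$-hard.*

*Proof.* This is proved in Appendix 5.3. ∎

**Theorem 1.** *There is an absolute constant $C_0\ge3$ with the following property. Suppose that $h$ is $((QS)^{C_0},Q^{-5})$-hard and that $\delta:=\sqrt{mq\theta}+2/Q\le1/2$. Let $t\in[0,T]$ satisfy $|t/t_j-1|\le\theta$ for some $j$. Then every network $w$ on $\Omega_T$ of size at most $S$ satisfies*
$$\|w(\cdot,t)-u^*(\cdot,t)\|^2\ge\|u^*(\cdot,t)\|^2-2\delta A^2.$$

*Proof.* The function $w'=w(\cdot,t)/A$ is a network of size at most $QS$. The set of times is symmetric, so Lemma 7 applies at both $t$ and $-t$. Together with (9), it gives
$$|(u(\cdot,t),w')|\le\delta(1+\|w'\|^2).$$
Therefore
$$\|w'-u(\cdot,t)\|^2\ge\|u(\cdot,t)\|^2+(1-2\delta)\|w'\|^2-2\delta\ge\|u(\cdot,t)\|^2-2\delta.$$
Multiplying by $A^2$ finishes the proof. ∎

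### 3.4 Lower bounds of the network size

The main results follow from two choices of the parameters. The first uses many blocks, whose arrival times cover almost all of $[0,T]$.

**Theorem 2.** *Let $T>0$ and let Assumption 1 hold. There is a constant $C$, depending on $T$ and $(h_n)$, such that for every large $d$ there is a network $\varphi$ of size at most $d^C$ whose solution satisfies*
$$\|u^*\|_{C^3(\overline{\Omega_T})}\le1,\qquad\|u^*\|_{L^2(\Omega_T)}\ge d^{-C},$$
*and for which the following holds. For every $k$ and all sufficiently large $d$, every network $w$ of size at most $d^k$ satisfies*
$$\|w-u^*\|^2_{L^2(\Omega_T)}\ge\big(1-Cd^{-1/5}\big)\|u^*\|^2_{L^2(\Omega_T)}.$$

*Proof.* Let $n$ be the largest integer with $4n^5+1\le d$. Take $q=2$, $m=n$, $h=h_n$, and the times
$$\pm\,iT/n^4,\qquad n^3\le i\le n^4.$$
Then $R\le2n^4$, so $2p+1\le d$. Let $Q$ be the least power of two that is at least $d$ and at least the circuit size of $h_n$. It is polynomial in $d$, and (4) holds for large $d$. Lemmas 5 and 6 give the claims on $\varphi$ and on the norms of $u^*$, since $\|u^*\|_{L^2(\Omega_T)}^2\ge A^2T/12$.

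Put $\theta=n^{-3}$, so that $\delta\le2/n$. Every $t\in[T/n,T]$ satisfies $|t/t_j-1|\le\theta$ for some $j$. For $S=d^k$ and large $d$, Assumption 1 gives the hardness required in Theorem 1. We integrate its conclusion over $[T/n,T]$ and use $\|u^*(\cdot,t)\|\le A$ on $[0,T/n]$. This gives
$$\|w-u^*\|^2_{L^2(\Omega_T)}\ge\|u^*\|^2_{L^2(\Omega_T)}-\frac{5A^2T}n\ge\Big(1-\frac{60}n\Big)\|u^*\|^2_{L^2(\Omega_T)}.\qquad∎$$

The second choice uses two blocks and a large alphabet, so that each coordinate carries of order $\log(1/\varepsilon)$ bits.

**Theorem 3.** *Let $T>0$ and let Assumption 2 hold. There are an absolute constant $c>0$ and a constant $C$, depending on $T$, $\beta$ and $(h_n)$, with the following property. For all $d\ge C$ and $0<\varepsilon\le d^{-C}$, there is a network $\varphi$ of size at most $1/\varepsilon$ such that $\|u^*\|_{C^3(\overline{\Omega_T})}\le1$ and every network $w$ with $\|w-u^*\|_{L^2(\Omega_T)}\le\varepsilon$ has size at least $\varepsilon^{-c\beta d}$.*

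*Proof.* Let $Q$ be the largest power of two with $Q^{C_1}\le1/\varepsilon$. Then $Q\ge\varepsilon^{-1/(2C_1)}$. Take
$$q=Q,\qquad R=2,\qquad t_1=T,\quad t_2=-T,\qquad m=\lfloor(d-1)/4\rfloor\ge d/8,$$
and $h=h_n$ with $n=m\log_2Q$. The circuit size of $h$ is polynomial in $d\log_2Q$. For large $C$ it is therefore at most $Q$, and (4) holds. Lemmas 5 and 6 give the claims on $\varphi$ and $\|u^*\|_{C^3}$.

Put $S=Q^{\beta m/(2C_0)}$. For large $C$ we have $\beta m\ge2C_0$, and hence
$$(QS)^{C_0}\le Q^{\beta m}=2^{\beta n},\qquad Q^{-5}\ge2^{-\beta n}.$$
So Theorem 1 applies. Take $\theta=Q^{-4}$, for which $\delta\le3/Q$. The interval $I=[(1-\theta)T,T]$ has length at least $Q^{-5}$. By (10), every network of size at most $S$ satisfies
$$\|w-u^*\|^2_{L^2(\Omega_T)}\ge A^2|I|\Big(\frac1{12}-\frac6Q\Big)>Q^{-282}\ge\varepsilon^2.$$
Finally, $S\ge\varepsilon^{-\beta d/(32C_0C_1)}$. ∎

**Corollary 1** (SPINNs). *In the setting of Theorem 3, let $\hat u_\phi$ be any random network of depth $[\log_2d]+2$ and width $\mathcal W$, with weights and biases bounded by $2^{\mathcal W}$. If $\mathbb E\|\hat u_\phi-u^*\|_{H^1(\Omega_T)}\le\varepsilon$, then*
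$$\mathcal W\ge\varepsilon^{-c\beta d/5}.$$

*Proof.* Some realization has $L^2$ error at most $\varepsilon$. Since $\mathcal W>d$, (3) shows that its size is at most $\mathcal W^5$ for large $d$. ∎

The corollary holds for any loss, any number of samples and any optimizer. It covers fixed large $d$ with $\varepsilon\to0$, so the dimension dependent constant in [1] cannot absorb the bound.

We next give an unconditional version. A **network with data gates** may also contain neurons that output $\tilde\varphi(A'f_{l-1}+b')$, where $A'$ has $d$ rows. Each of them counts as one neuron, and the entries of $A'$ and $b'$ count as weights.

This model contains the usual Monte Carlo construction. For example, the Dirichlet heat equation has the solution $\mathbb E\,\tilde\varphi(x+\sqrt{2t}Z)$, where $Z$ is a standard Gaussian vector. If $|\varphi|\le1$, an average of $\lceil\varepsilon^{-2}\rceil$ data gates thus has $L^2$ error at most $\varepsilon$ at any fixed time.

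**Theorem 4.** *Let $T>0$. There are an absolute constant $c>0$ and a constant $C=C(T)$ with the following property. For all $d\ge C$ and $0<\varepsilon\le d^{-C}$, there is a function $\varphi$ such that $\|u^*\|_{C^3(\overline{\Omega_T})}\le1$ and every network $w$ with data gates satisfying $\|w-u^*\|_{L^2(\Omega_T)}\le\varepsilon$ has size at least $\varepsilon^{-cd}$. The weights of $w$ may depend arbitrarily on $\varphi$.*

*Proof.* Choose the parameters as in Theorem 3, take $h$ from Lemma 3, and define $\varphi=A\Phi$ by (8). Allow gates evaluating $h$ in all circuits. Lemma 4, the estimate of $e$ in Lemma 5, and Lemma 6 do not use a circuit for $h$, so they remain valid.

At a dyadic point, $\tilde\varphi$ can be evaluated to $P$ bits by folding the point into the cube, finding its cell, and computing the single relevant term of (8). The circuit for this has size polynomial in $Q$, $P$ and the bit length of the point. Moreover, $\tilde\varphi$ is 1-Lipschitz in each variable. So Lemma 1 holds for networks with data gates, with circuit size $(Q+S+P)^C$.

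The proofs of Lemma 7, Theorem 1 and the lower bound in Theorem 3 now apply with $\beta=1/5$ and larger absolute constants. ∎

### 3.5 Necessity of a hardness assumption

**Theorem 5.** *Let $T>0$, and suppose that every function in $\#\mathsf P$ has polynomial size circuits. Then there is $C=C(T)$ such that, for every network $\varphi$ of size $S$ with $\|u^*\|_{C^3(\overline{\Omega_T})}\le1$ and every $\varepsilon\in(0,1/2)$, some network $w$ of size at most $(S/\varepsilon)^C$ satisfies $\|w-u^*\|_{L^2(\Omega_T)}\le\varepsilon$.*

*Proof.* This is proved in Appendix 5.4. ∎

An unconditional proof of the conclusion of Theorem 2 or Theorem 3 would therefore give superpolynomial circuit lower bounds for $\#\mathsf P$.

## 4 Conclusion

If injective one-way functions exist, free wave propagation turns a small network into a regular function that no small network can approximate. Under exponential hardness, the exponent of $1/\varepsilon$ in the required size is at least proportional to $d$, as it is in the upper bound of [1]. A theory of SPINNs without the curse of dimensionality must then assume more than a $C^3$ solution and data given by small networks, for example Barron structure.

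The results are asymptotic, and we have not optimized the constant $c$. The size counts the logarithm of the weights and neuron values, so networks with completely unrestricted weights are not covered. The best value of $c$, and whether injectivity can be dropped while keeping the $C^3$ bound, remain open.

## 5 Appendix

### 5.1 Appendix for the network realization

*Proof of Lemma 5.* We have
$$s^3=\rho(s)-\rho(-s),\qquad6s=(s+1)^3+(s-1)^3-2s^3,\qquad6s^2=(s+1)^3-(s-1)^3-2.$$
So one layer can copy a value and, by polarization, multiply two values. Consequently, a computation consisting of $Q^C$ affine combinations, products and applications of $\rho$, with constants and values bounded by $2^{Q^C}$, is a network of size polynomial in $Q$.

The spline $\vartheta$ is computed in this way. It is a combination of $Q^2+1$ truncated powers $\rho(s-b)(s-b)^{Q^2-3}$, with coefficients bounded by $2^{Q^C}$. The functions $\chi$, $\mathcal S$ and $\operatorname{Cos}$ are therefore computed in this way as well.

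Let $\eta=(y,z)$. For each $i$, consider the numbers
$$\vartheta(\eta_i/\ell-j)-\vartheta(\eta_i/\ell-j-1),\qquad0\le j<Q^6.$$
They are nonnegative and their sum is at most one. On the support of the term $(\alpha,\gamma)$ in (8), they equal one for the $i$-th cell index and zero for all other $j$. Summing over those $j$ that have a given binary digit equal to one, we obtain numbers in $[0,1]$ that equal the digits of $(\alpha,\gamma)$ on this support. The same holds for the cells outside $\mathcal I$.

From these digits, a circuit of size $Q^C$ computes the indicator of $\mathcal I$, the bit $\langle a,r\rangle$ and the digits of $k_a'$. We write it with NAND gates and replace each gate by $(s,s')\mapsto1-ss'$, which keeps all gate values in $[0,1]$. We then form the product
$$\mathcal S(x_1)\cdot1_{\mathcal I}\cdot(-1)^{\langle a,r\rangle}\cdot\operatorname{Cos}(k_a'\cdot y)\cdot\prod_i\sum_{0\le j<Q^6}\chi(\eta_i/\ell-j).$$
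Wherever the last factor is nonzero, all digits are exact. Hence the product equals $\Phi$ on $\overline\Omega$. All values are bounded by $2^{Q^C}$, which proves the first claim.

The function $\mathcal S$ is an odd polynomial in $x_1$ near $0$ and an odd polynomial in $x_1-1$ near $1$. Also, $\mu\in2\pi\mathbb Z$, and $e$ has compact support in $\eta$. Thus $\tilde e\in C^L$.

On $[-Q^{45},Q^{45}]$, Taylor's formula bounds the derivatives of order at most $L$ of $\operatorname{Sin}-\sin$ and $\operatorname{Cos}-\cos$ by $2^{-N_0}$. The terms of (8) have disjoint supports. Using (6), the bound on $k_a'-k_a$ and the Leibniz rule, we get
$$\|\tilde e\|_{C^L}\le Q^{CL}2^{-N_0}\le Q^{-10}.\qquad∎$$

### 5.2 Appendix for the regularity of the solution

*Proof of Lemma 6.* Uniqueness follows from conservation of energy.

**Step 1: one packet.** Fix $a$, drop it from the notation, and regard $v$ as a vector in $\mathbb R^{d-1}$ by appending zeros. Put $\mathcal K=(\partial_t-v\cdot\nabla_\eta)^2-\Delta_\eta$ and $\Box=\partial_t^2-\Delta$. Since $k=\omega v$ and $\omega^2=\mu^2+|k|^2$,
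$$\Box\Big[\sin(\mu x_1)e^{i(k\cdot y-\omega t)}B(\eta-tv,t)\Big]=\sin(\mu x_1)e^{i(k\cdot y-\omega t)}\big(\mathcal KB-2i\omega\,\partial_tB\big)(\eta-tv,t).$$
Let $J=5Q$ and define
$$B_0(\eta,t)=X(\eta),\qquad B_{j+1}(\eta,t)=\frac1{2i\omega}\int_0^t\mathcal KB_j(\eta,s)\,ds,\qquad B=\sum_{j=0}^JB_j.$$
Then $\mathcal KB-2i\omega\partial_tB=\mathcal KB_J$. Every $B_j(\cdot,t)$ is supported in $\operatorname{supp}X$.

On $\mathbb R^{d-1}\times[-T,T]$, put
$$[B]_s=\max_{|\nu|\le s}Q^{-10|\nu|}\sup|\partial^\nu B|.$$
By (6), $[B_0]_s\le1$ for $s<Q^2$. By (4) and (5),
$$[\mathcal KB]_s\le\big((1+|v|_1)^2+d-1\big)Q^{20}[B]_{s+2}\le2Q^{21}[B]_{s+2},\qquad\Big[\int_0^tB\Big]_s\le Q[B]_s.$$
Since $\omega\ge Q^{44}$, it follows that
$$[B_j]_s\le Q^{-22j}\qquad(s+2j<Q^2).\tag{11}$$

**Step 2: all packets.** Write $B^a$ for the function $B$ belonging to the label $a$, and put
$$U=\sin(\mu x_1)\operatorname{Re}\sum_{(\alpha,\gamma)\in\mathcal I}(-1)^{\langle a,r\rangle}e^{i(k_a\cdot y-\omega_at)}B^a(y-\ell\alpha-tv_a,\,z-\ell\gamma,\,t).$$
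Then $U(\cdot,0)=V(\cdot,0)$. By Lemma 4, each point lies in the supports of fewer than $Q^2$ terms. In estimating a term by (11), each derivative contributes a factor of at most $2\mu+2Q^{10}\le Q^{45}$. Since $L\le2Q$ and $L+2+2J<Q^2$, we obtain
$$|U-V|\le2Q^{-20},\qquad\|U\|_{C^3}\le2Q^{137},\qquad\|\Box U\|_{C^L}\le2Q^{23+45L-22J}\le Q^{-10}.\tag{12}$$
Both $U$ and $\Box U$ are products of $\sin(\mu x_1)$ with functions compactly supported in $\eta$. So they vanish on $\partial\Omega$, and their odd extensions obey the same bounds.

**Step 3: the remainder.** Let $F(x,t)=-\frac12\big((\Box U)(x,t)+(\Box U)(x,-t)\big)$. We solve
$$\Box\mathcal E=\tilde F,\qquad\mathcal E(\cdot,0)=\tilde e,\qquad\mathcal E_t(\cdot,0)=0$$
by a Fourier series in $e^{i\pi\xi\cdot x}$, $\xi\in\mathbb Z^d\setminus\{0\}$. With $\lambda=\pi|\xi|$, its coefficients are
$$\mathcal E_\xi(t)=\cos(\lambda t)\,e_\xi+\int_0^t\frac{\sin(\lambda(t-s))}{\lambda}F_\xi(s)\,ds.$$
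Integrating by parts $d+5$ times in the direction of the largest component of $\xi$ gives
$$|e_\xi|,\ |F_\xi|,\ |F_\xi'|\le b_\xi:=Q^{-10}(\pi|\xi|_\infty)^{-d-5}.$$
Every derivative of order at most three of $\mathcal E_\xi(t)e^{i\pi\xi\cdot x}$ is then bounded by $(2+T)\lambda^3b_\xi$. At most $(\pi N)^d$ vectors have $|\xi|_\infty=N$, and they satisfy $\lambda\le\sqrt d\,\pi N$. Hence
$$\|\mathcal E\|_{C^3}\le(2+T)\,d^{3/2}Q^{-10}\sum_{N\ge1}(\pi N)^{-2}\le Q^{-7}.$$

The function $\mathcal E$ is odd and 2-periodic in each space variable, so it vanishes on $\partial\Omega$. Therefore
$$u(x,t)=\tfrac12\big(U(x,t)+U(x,-t)\big)+\mathcal E(x,t)$$
solves (1) with initial position $\Phi$. By (12), it satisfies (9) and $\|u\|_{C^3}\le Q^{138}=1/A$.

**Step 4: the $L^2$ norms.** At $t=0$ the packets are disjoint, so $\|V(\cdot,0)\|^2\le1/2$. Since $u(\cdot,t)=\cos(t\sqrt{-\Delta})\Phi$ for the Dirichlet Laplacian, we get $\|u(\cdot,t)\|\le\|\Phi\|\le1$.

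The boxes on which the envelopes equal one cover a fraction at least $1-8/Q$ of $(0,1)^{d-1}$. Either $k_a=0$, or some component of $k_a$ has modulus at least $\mu\ell/T\ge Q^{37}$. In both cases, the mean of $\cos^2(k_a\cdot y)$ over such a box is at least $1/2-Q^{-30}$. Thus $\|V(\cdot,0)\|^2\ge1/5$.

All Dirichlet frequencies $\lambda$ occurring in $V(\cdot,0)$ are at least $\mu$. For these,
$$\int_I\cos^2(\lambda t)\,dt\ge\frac{|I|}2-\frac1{2\mu}\ge0.49\,|I|.$$
Since $\|\Phi-V(\cdot,0)\|\le Q^{-10}$ and $0.49/5>1/12$, the second bound in (10) follows. ∎

### 5.3 Appendix for the inversion argument

*Proof of Lemma 7.*

**Step 1: truncation and alignment.** Group the terms of (7) by their labels:
$$V(x,t)=\sin(\mu x_1)\sum_{a\in[q]^p}Y_a(y)W_a(z),\qquad W_a(z)=\sum_\gamma(-1)^{\langle a,r\rangle}X(z-\ell\gamma).$$
All residues $r$ occur equally often, so the $W_a$ are orthogonal, and they have norm at most one. Packets with the same label have the same velocity and remain disjoint. Hence $|Y_a|\le1_{E_a}$, where
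$$E_a=\bigcup_{\alpha\equiv a}\big(\ell\alpha+tv_a+[0,\ell)^p\big),\qquad|E_a|\le q^{-p},$$
and $\alpha$ ranges over the values allowed in $\mathcal I$.

Define $E_a'$ in the same way, with the $j$-th block of $tv_a$ replaced by $\ell\sigma_a^j$. This moves each cube by a vector of $1$-norm at most $mq\theta\ell$. So $|E_a\setminus E_a'|\le mq\theta\,q^{-p}$. By orthogonality, the function
$$V'=\sin(\mu x_1)\sum_a1_{E_a'}Y_aW_a$$
satisfies $\|V(\cdot,t)-V'\|^2\le mq\theta$.

Let $\bar w$ be $w$ truncated to $[-Q^3,Q^3]$. Since $|w-\bar w|\le w^2/Q^3$ and $|V|\le Q^2$,
$$|(V(\cdot,t),w)-(V',\bar w)|\le Q^{-1}\|w\|^2+\sqrt{mq\theta}\,\|w\|.$$
The hypothesis therefore gives
$$\frac1Q<|(V',\bar w)|\le\sum_a\int_0^1\!\!\int_{E_a'}\Big|\int W_a(z)\,\bar w(x_1,y,z)\,dz\Big|\,dy\,dx_1.\tag{13}$$

**Step 2: Fourier coefficients.** Define $\zeta_a\in\mathbb R^p$ by its blocks
$$\zeta_a^j=\ell\tau_a^j,\qquad\zeta_a^i=\ell a^i+tv_a^i\quad(i\ne j).\tag{14}$$
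Let $\mathcal Y$ be the set of $y$ for which every $\lfloor y_i/\ell\rfloor$ is a multiple of $q$ in $[Q^4,Q^6-Q^4]$. Then $|\mathcal Y|\le q^{-p}$. Each entry of $a^j+\sigma_a^j-\tau_a^j$ is $0$ or $q$. Together with (5), this shows
$$E_a'\subset\zeta_a+\mathcal Y\subset(0,1)^p.$$

Let $\mathcal Z$ be the set of $z\in[0,1)^{d-1-p}$ for which $\lfloor z_i/\ell\rfloor$ is a multiple of $q$ for all $i\le p$. Then $|\mathcal Z|=q^{-p}$. Each $z$ is uniquely $z_0+\ell(r,0)$ with $z_0\in\mathcal Z$ and $r\in[q]^p$, and in that case $W_a(z)=(-1)^{\langle a,r\rangle}W_0(z_0)$. Put
$$F_a(r)=\bar w\big(x_1,\ \zeta_a+y_0,\ z_0+\ell(r,0)\big).$$
Since $|W_0|\le1$, (13) implies
$$\mathbb E\,|\hat F_a(a)|>1/Q,$$
where $a,x_1,y_0,z_0$ are independent and uniform on $[q]^p$, $(0,1)$, $\mathcal Y$ and $\mathcal Z$. By averaging, we can fix $x_1,y_0,z_0$ and all blocks $a^i$ with $i\ne j$ so that this inequality still holds with the expectation over $s=a^j\in\{0,1\}^n$ alone.

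**Step 3: inversion.** The vector $\tau_a$ is now a function of $h(s)$. So are the blocks $\sigma_a^i=(\tau_a^i-a^i)\bmod q$ for $i\ne j$. By (14), *the vector $\zeta_a$ can be computed from $h(s)$ without knowing $s$*.

We hard-wire sufficiently accurate approximations of the fixed real numbers and apply Lemma 1. This gives a circuit of size $(QS)^C$ which maps $(h(s),r)$ to a number $F'_{h(s)}(r)\in[-Q^3,Q^3]$ within $1/(2Q)$ of $F_a(r)$. Thus
$$\mathbb E_s\big|\widehat{F'_{h(s)}}(a)\big|\ge\frac1{2Q}.$$

For $b$ uniform on $[-Q^3,Q^3]$, we have $F'=Q^3\,\mathbb E_b\operatorname{sgn}(F'-b)$, where $\operatorname{sgn}0=1$. So for some fixed $b$, the Boolean functions $G_{h(s)}=\operatorname{sgn}(F'_{h(s)}-b)$ satisfy
$$\mathbb E_s|\hat G_{h(s)}(a)|\ge\frac1{2Q^4}.$$
Since $|\hat G|\le1$, we have $|\hat G_{h(s)}(a)|\ge1/(4Q^4)$ for at least a fraction $1/(4Q^4)$ of all $s$.

Given $h(s)$, run the algorithm of Lemma 2 on $G_{h(s)}$ with $\lambda=1/(4Q^4)$ and $N=Rn\le Q^2$. Evaluate $h$ on the $j$-th block of each listed vector, and output a block whose image is $h(s)$, if there is one. By injectivity, this recovers $s$ with probability at least $1/(8Q^4)>Q^{-5}$. Fixing the best random bits gives a circuit of size $(QS)^C$ with at least this success rate. ∎

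### 5.4 Appendix for the converse

*Proof of Theorem 5.* Constants in this proof may depend on $T$. Since $u^*$ vanishes on $\partial\Omega$, its odd extension is 1-Lipschitz in each variable. Its Fejér mean in space,
$$u_N(x,t)=2^{-d}\sum_{|\xi|_\infty\le N}\ \prod_i\Big(1-\frac{|\xi_i|}{N+1}\Big)\cos(\pi|\xi|t)\int_{[-1,1]^d}\tilde\varphi(x')\cos\big(\pi\xi\cdot(x-x')\big)\,dx',$$
is therefore uniformly within $Cd\log N/N$ of $u^*$. This is at most $\varepsilon$ for some $N$ polynomial in $d/\varepsilon$.

Replace the integral by a Riemann sum of mesh $2^{-P}$. For each $\xi$ and each node $x'$, compute the product of the factors above to $P$ bits, using Lemma 1 for $\tilde\varphi$. The total error is at most $CdN(2N+1)^d2^{-P}$, which is at most $\varepsilon$ for some $P$ polynomial in $d/\varepsilon$.

At a dyadic point $(x,t)$, the result is a power of two times an exponentially long sum of integers. Each integer is computable in polynomial time from its index, the point, and the circuit for $\varphi$. The sum is thus a difference of two $\#\mathsf P$ functions. By the hypothesis and $S\ge d$, a circuit of size $(S/\varepsilon)^C$ evaluates $u^*$ with error $2\varepsilon$ on a dyadic grid of mesh comparable to $\varepsilon/(d+1)$.

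As in Appendix 5.1, extract the digits of the grid cell containing $(x,t)$, now using cubic spline steps whose transition zones have total measure at most $\varepsilon^2$. Then run the circuit with the gates $1-ss'$. The output digits lie in $[0,1]$, so the resulting network is bounded by a constant. Outside the transition zones it is within $C\varepsilon$ of $u^*$. Its $L^2$ error is at most $C\varepsilon$, and rescaling $\varepsilon$ completes the proof. ∎

## References

1. Y. Jiao, Y. Liu, J. Z. Yang, C. Yuan. A stabilized physics informed neural networks method for wave equations. arXiv:2403.19090, 2024.
2. M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.* 378, 2019.
3. Y. Qian, Y. Zhang, Y. Huang, S. Dong. Error analysis of physics-informed neural networks for approximating dynamic PDEs of second order in time. arXiv:2303.12245, 2023.
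4. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
5. P. Grohs, F. Hornung, A. Jentzen, P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *Mem. Amer. Math. Soc.* 284, 2023.
6. T. De Ryck, S. Mishra. Error analysis for physics informed neural networks (PINNs) approximating Kolmogorov PDEs. arXiv:2106.14473, 2021.
7. P. Grohs, L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. *IMA J. Numer. Anal.* 42, 2022.
8. C. Muñoz, N. Valenzuela. Bounds on the approximation error for deep neural networks applied to dispersive models: Nonlinear waves. arXiv:2405.13566, 2024.
9. W. Cho, K. Lee, N. Park, D. Rim, G. Welper. Learning low rank neural representations of hyperbolic wave dynamics from data. arXiv:2510.25123, 2025.
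10. P. Grohs, S. Ibragimov, A. Jentzen, S. Koppensteiner. Lower bounds for artificial neural network approximations: A proof that shallow neural networks fail to overcome the curse of dimensionality. *J. Complexity* 77, 2023.
11. M. Feischl, B. Gräßle, F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751, 2025.
12. A. Bacho, S. Selivanova, M. Ziegler. Complexity theory for integrable functions. arXiv:2601.17078, 2026.
13. J. H. Reif, J. D. Tygar, A. Yoshida. Computability and complexity of ray tracing. *Discrete Comput. Geom.* 11, 1994.
14. C. Carlet, S. Mesnager. Four decades of research on bent functions. *Des. Codes Cryptogr.* 78, 2016.
15. P. D. Lax. Asymptotic solutions of oscillatory initial value problems. *Duke Math. J.* 24, 1957.
16. M. N. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. System Sci.* 22, 1981.
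17. O. Goldreich, L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
18. G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
20. R. Gennaro, Y. Gertner, J. Katz, L. Trevisan. Bounds on the efficiency of generic cryptographic constructions. *SIAM J. Comput.* 35, 2005.
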